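# A Short Proof of the Logarithmic Regret Bound in Partially Observable Linear Dynamical Systems

Claude

*Autonomous unpublished manuscript*

## Abstract

Lale, Azizzadenesheli, Hassibi and Anandkumar gave a polylog(T) regret bound for AdaptOn, an algorithm that controls an unknown partially observable linear system with strongly convex losses, under a persistence of excitation condition. We give a short, self-contained proof for the same algorithm and for time-varying losses. A dimension count shows that a persistently exciting comparator is beaten by a fixed amount per step by a nearby controller. This gain pays for the model error that remains after the warm-up. Neither improving estimates in closed loop nor a second-order analysis of the model error is needed. The proof uses excitation only at the comparator, and it adds a negative linear term to the bound.

## 1 Introduction

An agent that controls an unknown system has to learn the dynamics while it pays for its inputs. Its regret is the excess of its cumulative cost over that of a reference policy. For partially observable linear systems with strongly convex losses, Simchowitz et al. [2020] obtain regret $\tilde O(\sqrt T)$ by estimating the system once and then running online gradient descent. The algorithm AdaptOn of Lale et al. [2020a] re-estimates the system in epochs. Their main result, Theorem 4.4, states that its regret is polylog(T) when the available controllers are persistently exciting.

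Their argument has two main parts. The first shows that the adaptive closed loop stays exciting, so that the model error decays like $t^{-1/2}$. The second shows that regret is quadratic in this error. It imports from Simchowitz et al. [2020] a theory of inexact gradient descent on conditionally strongly convex losses with memory, a family of auxiliary losses, and a comparator corrected for the model error.

In this paper, we remove both parts. The proof has three steps.

1. An exciting comparator can be improved by a constant $\gamma$ per step within the agent's controller set (Lemma 3.1).
2. The warm-up data make every later model estimate accurate to order $\epsilon$, because a Gram matrix only grows (Lemma 4.3).
3. Ordinary gradient descent has regret $\tilde O(\epsilon T+\sqrt T)$ after the warm-up against the improved controller (Lemma 4.4).

A polylogarithmic warm-up makes the $\epsilon T$ term a small fraction of $\gamma T$. What remains has the form $a\sqrt T-\gamma T/4$, which is at most $a^2/\gamma$. We use no lemma from the papers above. Appendix E states the general tools that we cite.

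## 2 Preliminaries

We write $\|\cdot\|$ for the Euclidean and spectral norms and $\|\cdot\|_F$ for the Frobenius norm. A *filter* is a sequence of matrices $X=(X^{[j]})_{j\ge0}$. Put
$$(X*a)_t=\sum_{j\ge0}X^{[j]}a_{t-j},\qquad \psi_X(k)=\sum_{j\ge k}\|X^{[j]}\|,\qquad \|X\|_1=\psi_X(0).$$
Convolution with $X$ has norm at most $\|X\|_1$ on $\ell_1$, $\ell_2$ and $\ell_\infty$.

Fix $T\ge3$ and $\delta\in(0,1)$, and let $\Lambda=\log(T/\delta)$. Constants, including those in $\lesssim$ and $O(\cdot)$, may depend on the system and on the parameters $\underline\alpha,\overline\alpha,L,\kappa,r,\sigma_u,\lambda,\alpha$ below. They do not depend on $T,\delta,T_0,H,H',h$ or $\sigma$.

The system is
$$x_{t+1}=Ax_t+Bu_t+w_t,\qquad y_t=Cx_t+z_t,\tag{1}$$
with $x_t\in\mathbb R^n$, $u_t\in\mathbb R^p$ and $y_t\in\mathbb R^m$. The noises $w_t\sim\mathcal N(0,\sigma_w^2I)$ and $z_t\sim\mathcal N(0,\sigma_z^2I)$ and the initial state $x_1\sim\mathcal N(0,\Sigma)$ are independent, and $\sigma_w,\sigma_z>0$. Here $\Sigma\succeq\sigma_w^2I$ is the steady-state error covariance of the Kalman predictor. Signals vanish before time 1, except in the *steady state*, where (1) runs over all of $\mathbb Z$.

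Write $v_t=(y_t,u_t)$. After choosing $u_t$, the agent is shown $\ell_t$ and pays $c_t=\ell_t(v_t)$.

**Assumption 2.1.** The losses are fixed in advance and twice continuously differentiable, with $0\prec\underline\alpha I\preceq\nabla^2\ell_t\preceq\overline\alpha I$ and $\|\nabla\ell_t(0)\|\le L$.

In particular,
$$|\ell_t(v)-\ell_t(v')|\lesssim(1+\|v\|+\|v'\|)\,\|v-v'\|.\tag{2}$$

**Assumption 2.2.** The spectral radius of $A$ is less than 1, $(A,B)$ is controllable, and $(A,C)$ is observable.

**Definition 2.1.** The Markov operator $G$ is the filter with $G^{[0]}=0$ and $G^{[j]}=CA^{j-1}B$ for $j\ge1$. *Nature's $y$* is $b=y-G*u$, the output under zero input.

We also use the predictor form [Kailath et al., 2000]. With $F=A\Sigma C^\top(C\Sigma C^\top+\sigma_z^2I)^{-1}$ and $\bar A=A-FC$, set
$$\hat x_{t+1}=\bar A\hat x_t+[F\ B]v_t,\qquad \hat x_1=0,\qquad e_t=y_t-C\hat x_t.\tag{3}$$
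The matrix $\bar A$ is stable. Under any causal policy, $e_t\sim\mathcal N(0,C\Sigma C^\top+\sigma_z^2I)$ is independent of $v_1,\dots,v_{t-1}$.

## 3 Linear Controller

A filter $M$ of $p\times m$ matrices defines the disturbance feedback controller $u=M*b$. Its trajectory and total cost are
$$v^M=(b+G*M*b,\ M*b),\qquad J(M)=\sum_{t=1}^T\ell_t(v_t^M).$$
Every linear dynamical controller started at rest has this form. Indeed, noise enters the loop $y=b+G*u$ only through $b$, so $M$ is the closed-loop response from measurement noise to input.

Fix integers $H\ge1$ and $H'\ge3H$ with $\psi_G(H+1)\le1/T$. Let $[M]$ denote $M$ truncated to its first $H'$ terms. The agent is given a compact convex set $\mathcal M$ of filters of length $H'$, each with $\|M\|_1\le\kappa$, where $\kappa\ge1$.

**Assumption 3.1.** The comparator $M_\star$ is a deterministic filter such that, for some $r>0$ and $\sigma\in(0,1]$:

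- (i) *Decay.* $\psi_{M_\star}(\lfloor H'/2\rfloor-H)\le\kappa/T$.
- (ii) *Margin.* $\mathcal M$ contains every $M$ of length $H'$ with $\|M-[M_\star]\|_1\le r$.
- (iii) *Excitation.* In the steady state, $\operatorname{Cov}(v_0^{M_\star},\dots,v_n^{M_\star})\succeq\sigma^2I$.

Appendix D.2 derives these conditions from the hypotheses of Lale et al. [2020a]. They can hold with $r$ and $\sigma$ independent of $T$. For example, let $m=p$, take the comparator $u_t=b_{t-n-1}$, and let $\mathcal M$ be the ball of radius 2, with $H'$ large enough for (i). Then $(v_0,\dots,v_n)$ is an invertible block triangular image of $(z_{-n-1},\dots,z_n)$ plus independent noise.

The next lemma is the main new step.

**Lemma 3.1 (An exciting controller can be improved).** *There are a constant $c\in(0,1]$ and a deterministic $M'\in\mathcal M$ such that, with $\gamma=c\sigma^4$,*
$$\mathbb EJ(M')\le\mathbb EJ(M_\star)-\gamma T+O(H').$$

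Appendix A contains the proof. Counting dimensions gives a function of the past that is uncorrelated with the current state but, by excitation, correlated with the future trajectory. That correlation is therefore created by the controller itself. Reducing it lowers every strongly convex loss.

## 4 Regret Analysis

The regret against the comparator is $\operatorname{Regret}(T)=\sum_{t=1}^Tc_t-J(M_\star)$.

### 4.1 AdaptOn

We recall the algorithm, writing $T_0$ for its warm-up length $T_{burn}$ and $h$ for its regression length $H_{est}$. For a fixed $\lambda>0$, let
$$\phi_t=(v_{t-1},\dots,v_{t-h}),\qquad V_\tau=\lambda I+\sum_{k=h}^\tau\phi_k\phi_k^\top.$$

**Algorithm 1 (AdaptOn).**

1. For $t\le T_0$, draw independent inputs $u_t\sim\mathcal N(0,\sigma_u^2I)$. Take any $M_{T_0+1}\in\mathcal M$.
2. After each round $\tau\in\{T_0,2T_0,4T_0,\dots\}$, compute $\hat{\mathcal G}=\sum_{k=h}^\tau y_k\phi_k^\top V_\tau^{-1}$. Apply SysId (Appendix B) to obtain an estimate $\hat G$ of $G$.
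3. In each round $t>T_0$, use the latest $\hat G$ to form $\hat b=y-\hat G*u$ over the whole past. Play $u_t=(M_t*\hat b)_t$, and set
$$f_t(M)=\ell_t\big((\hat b+\hat G*M*\hat b)_t,\ (M*\hat b)_t\big),$$
$$M_{t+1}=\operatorname{proj}_{\mathcal M}\Big(M_t-\frac{12}{\alpha t}\nabla f_t(M_t)\Big).$$

The projection is in the Frobenius norm. We require
$$h\ge2n+1,\qquad\|\bar A^h\|\lesssim\frac1T,\qquad0<\alpha\le12\,\underline\alpha\,\mu,\quad\text{where }\ \mu=\sigma_z^2+\frac{\sigma_w^2\lambda_{\min}(CC^\top)}{(1+\|A\|)^2}.\tag{4}$$
For a sufficiently large constant $K$, we also require
$$\max\{H',\ Kh^2\Lambda^3/\gamma^2\}\le T_0\le T.\tag{5}$$
Both conditions are assumed in the lemmas below. Implied constants do not depend on $K$.

### 4.2 Dynamics Learning

All concentration estimates are collected in one event. Let $\beta_t=(b_t,\dots,b_{t-H'+1})$. Viewing a filter of length $H'$ as a $p\times mH'$ matrix, we have $(M*b)_t=M\beta_t$. Put
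$$S_t=\sum_{k=T_0+1}^t\big(\beta_k\beta_k^\top-\mathbb E\beta_k\beta_k^\top\big).$$

**Lemma 4.1 (Good event).** *We have $\mathbb E\beta_t\beta_t^\top\succeq\mu I$ for $H'\le t\le T$. Moreover, there is an event $\mathcal E$ of probability at least $1-\delta$ on which the following hold.*

- (a) *$\|b_t\|\lesssim\sqrt\Lambda$ for $t\le T$, and $\|u_t\|\lesssim\sqrt\Lambda$ for $t\le T_0$.*
- (b) *$|J(M)-\mathbb EJ(M)|\lesssim\sqrt{\Lambda T}$ for $M\in\{M_\star,M'\}$.*
- (c) *$\|S_t\|_F\lesssim H'\sqrt{\Lambda t}$ for $T_0\le t\le T$, and $\lambda_{\min}(V_{T_0})\gtrsim T_0$.*
- (d) *$\big\|\sum_{k=h}^\tau e_k\phi_k^\top V_\tau^{-1/2}\big\|^2\lesssim\Lambda+\log\det(V_\tau/\lambda)$ for $h\le\tau\le T$.*

The rest of the analysis is deterministic. The target of the regression is $\mathcal G=\big(C\bar A^j[F\ B]\big)_{0\le j<h}$, written as a block row.

**Lemma 4.2 (Stability of SysId).** *If $\zeta=\sqrt h\,\|\hat{\mathcal G}-\mathcal G\|$ is below a small constant, then $\|\hat G-G\|_1\lesssim\zeta+1/T$.*

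**Lemma 4.3 (Accuracy and boundedness).** *Let $\epsilon=h\sqrt{\Lambda/T_0}$. On $\mathcal E$, we have $\|v_t\|\lesssim\sqrt\Lambda$ for all $t\le T$. In every round $t>T_0$, the current estimates satisfy*
$$\|\hat G-G\|_1\lesssim\epsilon,\qquad\max_{k\le t}\|\hat b_k-b_k\|\lesssim\epsilon\sqrt\Lambda.$$

Lemma 4.2 is proved in Appendix B, and Lemmas 4.1 and 4.3 in Appendix C.

### 4.3 Regret Bound

A first-order bound in the model error is enough. It is proved in Appendix D.1.

**Lemma 4.4 (Gradient descent).** *On $\mathcal E$, every $M\in\mathcal M$ satisfies*
$$\sum_{t=1}^Tc_t-J(M)\lesssim T_0\Lambda+\epsilon\Lambda T+(H'\Lambda)^{3/2}\sqrt T.$$

**Theorem 4.1.** *Suppose that Assumptions 2.1, 2.2 and 3.1 and conditions (4) and (5) hold. With probability at least $1-\delta$, AdaptOn satisfies*
$$\operatorname{Regret}(T)\le O\Big(T_0\Lambda+\frac{H'^3\Lambda^3}{\gamma}\Big)-\frac{\gamma T}2.$$

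*Proof.* On $\mathcal E$, Lemmas 3.1 and 4.1(b) give
$$J(M')-J(M_\star)\le-\gamma T+O(H'+\sqrt{\Lambda T}).$$
Add Lemma 4.4 with $M=M'$. For a constant $K_1$,
$$\operatorname{Regret}(T)\le K_1\big(T_0\Lambda+\epsilon\Lambda T+(H'\Lambda)^{3/2}\sqrt T\big)-\gamma T.$$
By (5), $\epsilon\Lambda\le\gamma/\sqrt K$, so $K_1\epsilon\Lambda T\le\gamma T/4$ when $K$ is large. Finally,
$$K_1(H'\Lambda)^{3/2}\sqrt T\le\gamma T/4+K_1^2(H'\Lambda)^3/\gamma.\qquad\square$$

**Theorem 4.2 (Theorem 4.4 of Lale et al. [2020a]).** *Under the hypotheses of that theorem, for $T$ above a problem-dependent constant and any warm-up length with $T_{\max}\le T_{burn}\le T$, with probability at least $1-\delta$,*
$$\operatorname{Regret}(T)\lesssim T_{burn}\log(T/\delta)+\gamma^{-1}H'^3\log^3(T/\delta),$$
*where $\gamma>0$ is a problem-dependent constant. In particular, with polylogarithmic $H'$ and $T_{burn}$, $\operatorname{Regret}(T)\le\operatorname{polylog}(T)$.*

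Here $T_{\max}$ is their warm-up threshold. Appendix D.2 checks the hypotheses. The two terms have the orders of $R_1$ and $R_2$ in their Theorem 4.3, and their third term is absent. We do not reproduce their explicit problem-dependent constants.

The revised version of their paper chooses the comparator in hindsight, from a set that has a margin in $\mathcal M$. Appendix D.3 covers this case too.

**Corollary 4.1.** *With probability at least $1-\delta$, the bound of Theorem 4.1 holds simultaneously for all $M_\star\in\mathcal M$ that satisfy conditions (i)–(iii) with the given $r$ and $\sigma$.*

**Remark 4.1.** Inequality (7) below shows that a stable controller satisfying (iii) is strictly suboptimal in the steady state. Hence the unconstrained optimal LQG law, for a positive definite cost in $(y,u)$, never satisfies (iii). The theorem, here as in the original, gives no logarithmic bound against that law.

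## 5 Related Works

The algorithm and the statement are due to Lale et al. [2020a]. Their analysis, together with that of Simchowitz et al. [2020], is the closest earlier work. In the latter, the auxiliary comparator is built from the model error, so it would change whenever the model is re-estimated. Our $M'$ does not depend on the estimates. Simchowitz [2020] proves quadratic sensitivity to model error for a different, second-order algorithm.

Several ingredients of our proof are known. The controller parametrization comes from Youla et al. [1976] and Simchowitz et al. [2020]. Lemma 4.4 combines the gradient descent calculation of Hazan et al. [2007], the slow-movement argument of Anava et al. [2015], and the observation of Agarwal et al. [2019] that noise supplies curvature. The regression argument in Lemma 4.3 follows Lale et al. [2020b]. Lemma 4.2 is a Ho–Kalman perturbation bound of the kind proved by Oymak and Ozay [2018]. It has a short proof here because Markov parameters are invariant under every change of basis.

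The tension between excitation and optimality is classical [Lin et al., 1985, Polderman, 1986]. So is the need for a high-order controller when a loop is identified without external excitation; see Gevers et al. [2009]. Ziemann and Sandberg [2022] turn this tension into $\sqrt T$ lower bounds, and note that it was not known when the optimal law meets the condition of Lale et al. Liu [2026] classifies minimax rates against the optimal LQG law. We are not aware of an earlier version of Lemma 3.1, or of its use for a regret upper bound.

## 6 Conclusion

The polylogarithmic bound for AdaptOn follows from a dimension count, a warm-up estimate and ordinary gradient descent. The proof never uses the epoch schedule, so it also applies when the model is estimated only once. It shows that the excitation hypothesis makes the comparator suboptimal by a fixed amount per step, and that this gap alone accounts for the bound.

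# Appendix

## A Proof of Lemma 3.1

Until the last step we work in the steady state, and $x,y,u,v$ denote the signals under $M_\star$. Thus $v=W*b$, where $W$ stacks the filters $I+G*M_\star$ and $M_\star$. We have $\|W\|_1\lesssim1$.

Let $R_l=\mathbb E[b_lb_0^\top]$. For $l\ge1$ we have $R_l=R_{-l}^\top=CA^l\Pi C^\top$, where $\Pi$ is the stationary covariance of the uncontrolled state. Hence $\sum_{l\in\mathbb Z}\|R_l\|\lesssim1$.

**Dimension count.** For $a=(a_0,\dots,a_n)\in\mathbb R^{(n+1)(m+p)}$, define the scalar signal
$$s_t=\sum_{i=0}^na_i^\top v_{t+i}=\sum_{j\ge-n}P^{[j]}b_{t-j},\qquad P^{[j]}=\sum_{i=0}^na_i^\top W^{[i+j]},$$
where $W^{[k]}=0$ for $k<0$. Impose the conditions
$$P^{[-n]}=\dots=P^{[0]}=0,\qquad\mathbb E[x_0s_0]=0.$$
These are $(n+1)m+n$ homogeneous linear equations in $(n+1)(m+p)$ unknowns, so they have a solution with $\|a\|=1$. For this solution, $s=P*b$ with $\|P\|_1\lesssim1$. Also, $s_0$ depends only on $b_{-1},b_{-2},\dots$, so it is independent of $(w_j,z_j)_{j\ge0}$.

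For $j\ge0$, put
$$Z^{[j]}=(Y^{[j]},U^{[j]})=\mathbb E[v_js_0].$$
Multiply (1) by $s_0$ and take expectations. The noise terms vanish and the initial state $\mathbb E[x_0s_0]$ is zero, so $Y=G*U$. Set $D=U*P$. For every real $\theta$,
$$v^{M_\star-\theta D}=v-\theta\,Z*s.\tag{6}$$
The filters $U$, $Z$ and $D$ all have $\|\cdot\|_1\lesssim1$, because
$$U^{[j]}=\sum_{i,k\ge0}M_\star^{[i]}R_{j-i+k}P^{[k]\top}.$$

**Descent.** Let $\nu=\sum_{j\ge0}\|Z^{[j]}\|^2$. Since $(Z^{[0]},\dots,Z^{[n]})=\operatorname{Cov}(v_0,\dots,v_n)\,a$, condition (iii) gives $\nu\ge\sigma^4$.

Let $\ell$ be any of the losses, and put $Q=\mathbb E\nabla^2\ell(v_0)\succeq\underline\alpha I$. By stationarity, $\mathbb E[v_0s_{-j}]=Z^{[j]}$. Gaussian integration by parts (Lemma E.1) therefore gives
$$\mathbb E\langle\nabla\ell(v_0),(Z*s)_0\rangle=\sum_{j\ge0}Z^{[j]\top}QZ^{[j]}\ge\underline\alpha\,\nu.$$
Moreover,
$$\mathbb E\|(Z*s)_0\|^2\le\nu\sum_{l\in\mathbb Z}|\mathbb E[s_ls_0]|\le\nu\,\|P\|_1^2\sum_{l\in\mathbb Z}\|R_l\|\lesssim\nu.$$
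By (6) and smoothness, every sufficiently small constant $\theta>0$ satisfies
$$\mathbb E\ell(v_0^{M_\star-\theta D})-\mathbb E\ell(v_0)\le-\theta\underline\alpha\nu+O(\theta^2\nu)\le-\tfrac12\theta\underline\alpha\sigma^4.\tag{7}$$
Fix such a constant with $\theta\|D\|_1\le r$ and $c:=\theta\underline\alpha/2\le1$. By (ii), $M'=[M_\star-\theta D]$ belongs to $\mathcal M$. It does not depend on $\ell$.

**Truncation.** The block Hankel matrix $(G^{[H+1+i+j]})_{0\le i,j<n}$ has norm $O(1/T)$. It is the product of the observability matrix, $A^H$, and the controllability matrix. Assumption 2.2 thus gives $\|A^H\|\lesssim1/T$, and so $\sum_{l>H}\|R_l\|\lesssim1/T$.

Let $N=\lfloor H'/2\rfloor$. If $j\ge N$, then for each $i$ either $i\ge N-H$ or $j-i>H$. Apply this to the sums defining $(G*M_\star)^{[j]}$ and $U^{[j]}$, and use (i). It follows that $\psi_W(N)$ and $\psi_U(N)$ are $O(1/T)$, and so is $\psi_P(N)\le(n+1)\psi_W(N)$. Since $2N\le H'$,
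$$\psi_D(H')\le\psi_U(N)\|P\|_1+\|U\|_1\psi_P(N)\lesssim1/T.$$
By (2), inequality (7) holds for $M'$ up to an additive $O(1/T)$.

**Initial state.** Drive the actual and stationary versions of $b$ by the same noise. Their difference is $O(1)$ in $L^2$ at all times. For $t\ge1$ it equals $CA^{t-1}$ times the difference of the uncontrolled states at time 1, so it is $O(1/T)$ for $t>H$.

For $M\in\{M_\star,M'\}$, the filter from $b$ to $v^M$ has tail $O(1/T)$ from lag $H'+H$ on. The two versions of $v_t^M$ therefore differ in $L^2$ by $O(1/T)$ for $t>2H'$, and by $O(1)$ otherwise. Summing (7) over $\ell=\ell_1,\dots,\ell_T$ and using (2) proves the lemma. $\square$

## B System Identification Algorithm

**Algorithm 2 (SysId).** Let $\hat{\mathcal G}_j$ be the block of $\hat{\mathcal G}$ that estimates $C\bar A^j[F\ B]$. Take $d_1,d_2\ge n$ with $d_1+d_2+1=h$.

1. Form $\hat{\mathcal H}^-=(\hat{\mathcal G}_{i+j})$ and $\hat{\mathcal H}^+=(\hat{\mathcal G}_{i+j+1})$, where $0\le i<d_1$ and $0\le j<d_2$.
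2. Use the SVD to factor a best rank-$n$ approximation of $\hat{\mathcal H}^-$ as $\hat{\mathbf O}\hat{\mathbf C}$, with inner dimension $n$.
3. Let $\hat C$ be the first block row of $\hat{\mathbf O}$, and $[\hat F\ \hat B]$ the first block column of $\hat{\mathbf C}$. Set $\hat A=\hat{\mathbf O}^\dagger\hat{\mathcal H}^+\hat{\mathbf C}^\dagger+\hat F\hat C$, where $\dagger$ is the pseudoinverse.
4. Return $\hat G^{[j]}=\hat C\hat A^{j-1}\hat B$ for $1\le j\le H$, and zero for other $j$.

This is the routine of Lale et al. [2020a], with its columns reordered.

**Proof of Lemma 4.2.** The exact Hankel matrices are $\mathbf O\mathbf C$ and $\mathbf O\bar A\mathbf C$, where $\mathbf O$ has block rows $C\bar A^i$ and $\mathbf C$ has block columns $\bar A^j[F\ B]$. By the eigenvector test and Assumption 2.2, $(\bar A,C)$ is observable and $(\bar A,[F\ B])$ is controllable. Since $\bar A$ is stable and $d_1,d_2\ge n$, both $\mathbf O$ and $\mathbf C$ have rank $n$, and they and their pseudoinverses have norm $O(1)$.

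Each block row of a Hankel error is a submatrix of $\hat{\mathcal G}-\mathcal G$. Both Hankel errors are therefore at most $\zeta$, and $\|\hat{\mathbf O}\hat{\mathbf C}-\mathbf O\mathbf C\|\le2\zeta$. It follows that $(\mathbf O^\dagger\hat{\mathbf O})(\hat{\mathbf C}\mathbf C^\dagger)=I+O(\zeta)$. So $\hat{\mathbf O}$ and $\hat{\mathbf C}$ have rank $n$, and $X=\hat{\mathbf C}\mathbf C^\dagger$ is invertible.

Replacing $(\hat{\mathbf O},\hat{\mathbf C})$ by $(\hat{\mathbf O}X,X^{-1}\hat{\mathbf C})$ changes $(\hat A,\hat B,\hat C)$ by a similarity and leaves $\hat G$ unchanged. We may thus assume $\hat{\mathbf C}\mathbf C^\dagger=I$. Then, in turn,
$$\begin{aligned}
\hat{\mathbf O}-\mathbf O&=(\hat{\mathbf O}\hat{\mathbf C}-\mathbf O\mathbf C)\mathbf C^\dagger=O(\zeta),\\
\hat{\mathbf C}-\mathbf C&=\hat{\mathbf O}^\dagger(\hat{\mathbf O}\hat{\mathbf C}-\hat{\mathbf O}\mathbf C)=O(\zeta),\\
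\hat{\mathbf O}^\dagger\hat{\mathcal H}^+\hat{\mathbf C}^\dagger-\bar A&=\hat{\mathbf O}^\dagger(\hat{\mathcal H}^+-\hat{\mathbf O}\bar A\hat{\mathbf C})\hat{\mathbf C}^\dagger=O(\zeta).
\end{aligned}$$
Here the first line gives $\|\hat{\mathbf O}^\dagger\|\lesssim1$, and the second gives $\|\hat{\mathbf C}^\dagger\|\lesssim1$. Hence $(\hat A,\hat B,\hat C)=(A,B,C)+O(\zeta)$.

Choose an operator norm in which $A$ has norm less than some $\upsilon<1$. For small $\zeta$, so does $\hat A$. Telescoping gives $\|\hat A^j-A^j\|\lesssim j\upsilon^{j-1}\zeta$. Sum over $j$ and add the tail $\psi_G(H+1)\le1/T$. $\square$

## C Proofs for Dynamics Learning

### C.1 Proof of Lemma 4.1

**Covariances.** If $\Xi$ is invertible and $\operatorname{Cov}(\Xi X)\succeq aI$, then $\operatorname{Cov}(X)\succeq a\|\Xi\|^{-2}I$. We use this twice.

The map from the uncontrolled states at times $1,\dots,T$ to $(x_1,w_1,\dots,w_{T-1})$ is invertible, with norm at most $1+\|A\|$. Those states thus have joint covariance at least $\sigma_w^2(1+\|A\|)^{-2}I$. Hence $\operatorname{Cov}(b_1,\dots,b_T)\succeq\mu I$, which proves the first claim.

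During the warm-up, $b$ and $u$ are independent. The map $(y,u)\mapsto(b,u)$ is invertible, with norm at most $1+\|G\|_1$. Hence $\lambda_{\min}(\mathbb E\phi_k\phi_k^\top)\gtrsim1$ for $h<k\le T_0$.

**Concentration.** Give each of (a)–(d) failure probability $\delta/4$. Part (a) is a Gaussian tail bound with a union bound. Part (d) is Theorem E.2, applied to each coordinate of $e_k$.

For (b) and (c), let $\Phi$ be one of the following:

- $J(M_\star)$ or $J(M')$, with $t=T$;
- an entry of $S_t$;
- an entry of $V_{T_0}$, with $t=T_0$.

In each case $\Phi$ is a function of a standard Gaussian vector $\xi$ of dimension $O(t)$, which generates the initial state, the noises and the warm-up inputs. By stability, the trajectories involved are linear images of $\xi$ under maps of norm $O(1)$. Thus $\|\nabla\Phi(\xi)\|\lesssim\sqrt t+\|\xi\|$. Theorem E.1 and Markov's inequality show that, for $q\ge2$, with probability at least $1-e^{-q}$,
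$$|\Phi-\mathbb E\Phi|\lesssim\sqrt{qt}+q.\tag{8}$$
There are $O(T^3)$ such functions. Take $q$ to be a large constant multiple of $\Lambda$, and note that $\Lambda\le T_0\le t$. This proves (b) and the bound on $S_t$. It also gives $\|V_{T_0}-\mathbb EV_{T_0}\|\lesssim h\sqrt{\Lambda T_0}\le T_0/\sqrt K$. Since $\lambda_{\min}(\mathbb EV_{T_0})\gtrsim T_0-h\ge T_0/2$, the rest of (c) follows. $\square$

### C.2 Proof of Lemma 4.3

Let $R$ be a constant multiple of $\sqrt\Lambda$ that bounds the signals in Lemma 4.1(a). We prove by induction that $\|u_t\|\le2\kappa R$. This holds for $t\le T_0$.

Let $t>T_0$, and assume the bound at all earlier times. Then $y_k$ and $\hat x_k$ are $O(\sqrt\Lambda)$ for $k\le t$. The current estimate was computed at a time $\tau$ with $T_0\le\tau<t$. Unrolling (3) gives
$$y_k=\mathcal G\phi_k+e_k+\varrho_k,\qquad\varrho_k=C\bar A^h\hat x_{k-h}=O(\sqrt\Lambda/T).$$
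Consequently,
$$(\hat{\mathcal G}-\mathcal G)V_\tau^{1/2}=\Big(\sum_{k=h}^\tau e_k\phi_k^\top+\sum_{k=h}^\tau\varrho_k\phi_k^\top-\lambda\mathcal G\Big)V_\tau^{-1/2}.$$
Since $\|\phi_k\|^2\lesssim h\Lambda$, we have $\log\det(V_\tau/\lambda)\lesssim h\Lambda$. By (d), the first term is $O(\sqrt{h\Lambda})$. The second is at most $(\sum_k\|\varrho_k\|^2)^{1/2}\lesssim1$, and the third is at most $\sqrt\lambda\|\mathcal G\|\lesssim1$.

Now $V_\tau\succeq V_{T_0}$, so (c) gives $\|\hat{\mathcal G}-\mathcal G\|\lesssim\sqrt{h\Lambda/T_0}$. As $1/T\le\epsilon\le K^{-1/2}$, Lemma 4.2 yields $\|\hat G-G\|_1\lesssim\epsilon$, with a constant independent of $t$.

For $k\le t$, the difference $\hat b_k-b_k=((G-\hat G)*u)_k$ involves only inputs before time $t$. Its norm is $O(\epsilon R)$, which is at most $R$ when $K$ is large. Hence $\|u_t\|\le\kappa\max_{k\le t}\|\hat b_k\|\le2\kappa R$. This closes the induction and proves all the claims. $\square$

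## D Proofs for Regret Bound

### D.1 Proof of Lemma 4.4

Let $g_t=\nabla f_t(M_t)$. By Lemma 4.3, all actual and counterfactual signals are $O(\sqrt\Lambda)$. The derivative of $f_t$ at $M_t$ in a direction $X$ is therefore $O(\Lambda\|X\|_1)$. Since $\|X\|_1\le\sqrt{H'}\|X\|_F$,
$$\|g_t\|_F\lesssim\sqrt{H'}\Lambda,\qquad\|M_{t+1}-M_t\|_F\lesssim\sqrt{H'}\Lambda/t.\tag{9}$$

**Reduction to $f_t$.** Lemma 4.3 and (2) give
$$|f_t(M)-\ell_t(v_t^M)|\lesssim\epsilon\Lambda\qquad\text{for all }M\in\mathcal M.\tag{10}$$
Let $t>T_0+H$ and $0\le j\le H$, so that $t-j\ge t/2$. Lemma 4.3, (9) and $\|\beta_{t-j}\|\lesssim\sqrt{H'\Lambda}$ give
$$\|u_{t-j}-M_t\beta_{t-j}\|\lesssim\epsilon\sqrt\Lambda+jH'\Lambda^{3/2}/t.$$
We have $y_t-y_t^{M_t}=\sum_jG^{[j]}(u_{t-j}-M_t\beta_{t-j})$, where $\sum_jj\|G^{[j]}\|\lesssim1$ and $\psi_G(H+1)\le\epsilon$. Together with (2) and (10), this shows that
$$|c_t-f_t(M_t)|\lesssim\epsilon\Lambda+H'\Lambda^2/t.$$
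In the first $T_0+H\le2T_0$ rounds, each difference of losses is $O(\Lambda)$. Therefore
$$\sum_{t=1}^Tc_t-J(M)\le\sum_{t>T_0}\big(f_t(M_t)-f_t(M)\big)+O(T_0\Lambda+\epsilon\Lambda T+H'\Lambda^3).\tag{11}$$

**Gradient steps.** Put $\Delta_t=M_t-M$. Then $\|\Delta_t\|_F\le\sqrt p\,\|\Delta_t\|_1\lesssim1$. Apply strong convexity of $\ell_t$, keep only the input coordinates in the quadratic term, and replace $\hat b$ by $b$ there:
$$f_t(M_t)-f_t(M)\le\langle g_t,\Delta_t\rangle-\frac{\underline\alpha}2\|\Delta_t\beta_t\|^2+O(\epsilon\Lambda).\tag{12}$$
Projection does not increase the distance to $M$, so
$$\langle g_t,\Delta_t\rangle\le\frac{\alpha t}{24}\big(\|\Delta_t\|_F^2-\|\Delta_{t+1}\|_F^2\big)+\frac6{\alpha t}\|g_t\|_F^2.$$
Summing and using (9),
$$\sum_{t>T_0}\langle g_t,\Delta_t\rangle\le\frac\alpha{24}\sum_{t>T_0}\|\Delta_t\|_F^2+O(T_0+H'\Lambda^3).\tag{13}$$

**Curvature.** Let $\Gamma_t=\Delta_t^\top\Delta_t$. Since $\mathbb E\beta_t\beta_t^\top\succeq\mu I$, on every sample path
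$$\|\Delta_t\beta_t\|^2\ge\mu\|\Delta_t\|_F^2+\langle\Gamma_t,S_t-S_{t-1}\rangle.$$
Summation by parts, (9) and Lemma 4.1(c) give
$$\Big|\sum_{t>T_0}\langle\Gamma_t,S_t-S_{t-1}\rangle\Big|\le\|\Gamma_T\|_F\|S_T\|_F+\sum_{T_0<t<T}\|\Gamma_{t+1}-\Gamma_t\|_F\|S_t\|_F\lesssim(H'\Lambda)^{3/2}\sqrt T.$$
Substitute these bounds and (13) into the sum of (12). The coefficient of $\sum_t\|\Delta_t\|_F^2$ is $\alpha/24-\underline\alpha\mu/2$, which is nonpositive by (4). Finally, $\Lambda^3\le T$ by (5), so $H'\Lambda^3\le(H'\Lambda)^{3/2}\sqrt T$. The lemma follows from (11). $\square$

### D.2 Proof of Theorem 4.2

We verify the conditions of Theorem 4.1 in the setting of Lale et al. [2020a]. We first spell out four conventions on which their own analysis relies.

- The losses are oblivious, as in the results that they import from Simchowitz et al. [2020].
- Their tail condition at $H+1$ concerns $G$, as in their Lemmas 4.1–4.3.
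- SysId uses $d_1,d_2\ge n$, so that the exact Hankel matrix has rank $n$.
- In their curvature bound $\alpha$, the quantity $\sigma_{\min}(C)^2$ means $\lambda_{\min}(CC^\top)$.

**System and parameters.** Their Assumptions 2.1–2.3 imply our Assumptions 2.1 and 2.2. Their choice of $H_{est}$ gives $h\ge2n+1$, $h\gtrsim\log T$ and $\|\bar A^h\|\lesssim T^{-2}$. Since $1+\|A\|\le2(1+\|A\|^2)$, their $\alpha$ is at most $4\underline\alpha\mu$. This proves (4).

**Decay and margin.** Let $M_\star$ be the response from measurement noise to input under their comparator $\pi_\star\in\Pi(\psi)$. As noted in Section 3, $J(M_\star)$ is exactly the cost of $\pi_\star$. This response is a block of the closed-loop Markov operator, so $\psi_{M_\star}\le\psi$. Their hypothesis $\psi(\lfloor H'/2\rfloor-H)\le\kappa_{\mathcal M}/T$ gives (i). Their controller set is the ball of radius $\kappa_{\mathcal M}\ge2\psi(0)$, which gives (ii) with $r=\kappa_{\mathcal M}/2$. The revised version assumes a margin directly.

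**Excitation.** We use their condition (20) only at the constant controller $[M_\star]$. It cannot hold on a whole ball around zero, since the zero controller is not exciting, but our proof makes no use of that defect.

At $[M_\star]$, the condition implies that every unit linear functional of $h$ consecutive pairs $v_t$ has standard deviation at least $\sigma_c\min\{\sigma_w,\sigma_z\}$, for large $t$ and with $G$ cut off after lag $H$. Here $\sigma_c$ is their excitation constant. Keep $n+1$ of the pairs and let $t\to\infty$. Restoring the tails of $G$ and $M_\star$ changes the standard deviation by $O(1/T)$. For large $T$, condition (iii) thus holds with $\sigma=\min\{1,\sigma_c\sigma_w/2,\sigma_c\sigma_z/2\}$.

**Warm-up.** Their threshold satisfies $T_{\max}\ge\max\{H',T_{cl}\}$. Their definitions give $T_{\epsilon_{\mathbf G}}\gtrsim h^2$ and $\kappa_u,\kappa_y\gtrsim\sqrt\Lambda$. Hence, for fixed $\sigma_c$,
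$$T_{cl}\gtrsim T_{\epsilon_{\mathbf G}}\,\kappa_u^4\kappa_y^2h^2\gtrsim h^4\Lambda^3.$$
Since $h\gtrsim\log T$, every $T_{burn}$ with $T_{\max}\le T_{burn}\le T$ satisfies (5) once $T$ is large. Theorem 4.1 now applies. $\square$

### D.3 Proof of Corollary 4.1

Only Lemma 4.1(b) depends on the comparator. Take a $1/T$-net of $\mathcal M$ in $\|\cdot\|_1$ with at most $(3\kappa T)^{mpH'}$ points. Apply (8) to $J$ at each point, with $q$ a large constant multiple of $H'\Lambda$. When (a) holds, $J$ and its mean are $O(\Lambda T)$-Lipschitz on $\mathcal M$. We may therefore replace (b) by
$$\sup_{M\in\mathcal M}|J(M)-\mathbb EJ(M)|\lesssim\sqrt{H'\Lambda T}+H'\Lambda.$$
The term $(H'\Lambda)^{3/2}\sqrt T$ in the proof of Theorem 4.1 absorbs this error. $\square$

## E Technical Lemmas and Theorems

**Theorem E.1 (Maurey–Pisier inequality [Pisier, 1986]).** *Let $\xi$ be a standard Gaussian vector, and let $\Phi$ be continuously differentiable with a gradient of polynomial growth. For $q\ge2$,*
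$$\big(\mathbb E|\Phi(\xi)-\mathbb E\Phi(\xi)|^q\big)^{1/q}\le\frac\pi2\sqrt q\,\big(\mathbb E\|\nabla\Phi(\xi)\|^q\big)^{1/q}.$$

**Theorem E.2 (Self-normalized bound [Abbasi-Yadkori et al., 2011, Theorem 1]).** *Let $(\mathcal F_k)$ be a filtration. Suppose that $\phi_k$ is an $\mathcal F_{k-1}$-measurable vector, and that $\eta_k$ is an $\mathcal F_k$-measurable scalar that is $\varsigma$-sub-Gaussian given $\mathcal F_{k-1}$. Put $V_\tau=\lambda I+\sum_{k\le\tau}\phi_k\phi_k^\top$ with $\lambda>0$. With probability at least $1-\delta$, for all $\tau$,*
$$\Big\|V_\tau^{-1/2}\sum_{k\le\tau}\eta_k\phi_k\Big\|^2\le\varsigma^2\big(\log\det(V_\tau/\lambda)+2\log(1/\delta)\big).$$

**Lemma E.1 (Gaussian integration by parts, or Stein's lemma).** *Let the vector $v$ and the scalar $s$ be centered and jointly Gaussian. If $\ell$ has a bounded continuous Hessian, then $\mathbb E[s\nabla\ell(v)]=\mathbb E[\nabla^2\ell(v)]\,\mathbb E[sv]$.*
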